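\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\inst}{\mathsf{inst}}
\newcommand{\Exp}{\mathsf{exp}}
\newcommand{\rs}{\mathord{\upharpoonright}}
\newcommand{\qrc}{\textsf{Q-Res}\xspace}
\newcommand{\qurc}{\textsf{QU-Res}\xspace}
\newcommand{\lqrc}{\textsf{LD-Q-Res}\xspace}
\newcommand{\lqu}{\textsf{LQU}$^+$\textsf{-Res}\xspace}
\newcommand{\ecalc}{$\forall$\textsf{Exp+Res}\xspace}
\newcommand{\irc}{\textsf{IR-calc}\xspace}
\newcommand{\irmc}{\textsf{IRM-calc}\xspace}
\newcommand{\dirc}{\textsf{D-IR-calc}\xspace}
\newcommand{\dirmc}{\textsf{D-IRM-calc}\xspace}
\newcommand{\dlqrc}{\textsf{D-LD-Q-Res}\xspace}
\newcommand{\dlqu}{\textsf{D-LQU}$^+$\textsf{-Res}\xspace}

\title{Lifting QBF Calculi with Merging to DQBF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

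\begin{document}
\maketitle

\begin{abstract}
We show that the QBF resolution calculi which merge universal literals can be lifted to Dependency QBFs (DQBF, in Skolem form with a CNF matrix), although their obvious adaptations are unsound. One side condition on the resolution rule suffices, and on QBFs it always holds. Under this condition \irmc is sound and complete for DQBF, and long-distance resolution is sound, even with universal pivots. This extends the theorem of Beyersdorff, Chew, Schmidt, and Suda for \irc. The gain is doubly exponential: we give DQBFs with $O(n^2)$ variables and clauses that are refuted in $O(n^2)$ steps with merging, but need $2^{2^{\Omega(n)}}$ steps in the lifted \irc. We also determine exactly the prefixes on which \irmc and long-distance Q-resolution are sound without the side condition.
\end{abstract}

\section{Introduction}

In a dependency quantified Boolean formula (DQBF) each existential variable comes with an explicit set of universal variables on which it may depend. Quantified Boolean formulas (QBF) are the special case where these sets are linearly ordered by inclusion. Giving up the linear order raises the complexity of the decision problem from \textsf{PSPACE}-complete to \textsf{NEXPTIME}-complete \cite{PRA01}, and methods of reasoning that work for QBF have to be examined again.

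The standard resolution systems for QBF fall into two groups. Q-resolution (\qrc) \cite{KKF95} and its extensions \qurc \cite{Gelder12}, \lqrc \cite{BJ12} and \lqu \cite{BWJ14} are associated with CDCL solving. The systems \ecalc \cite{JM15}, \irc and \irmc \cite{BCJ14} are associated with expansion solving. The strongest members of both groups use \emph{merging}, which combines the two values of a universal variable into a special value~$*$.

Balabanov, Chiang, and Jiang \cite{BCJiang14} showed that \qrc is incomplete for DQBF. The work closest to ours is by Beyersdorff, Chew, Schmidt, and Suda \cite{BCSS16} (see also \cite{BBCSS19}). They proved that \irc lifts to a sound and complete DQBF calculus \dirc, and that the obvious liftings of \lqrc, \lqu and \irmc are all unsound (cf.\ Table~\ref{tab:overview}).

Later DQBF systems obtain additional strength from dependency schemes \cite{BBCSS19,CP26} or from fresh variables, as in fork extension \cite{Rabe17,TR19}, DQRAT \cite{Bli20} and independent extension \cite{CP25}. The system with independent extension contains Extended Frege and p-simulates \dirc. On QBFs it also p-simulates the calculi with merging, by the results of \cite{CS22}, but this does not provide a merging rule for DQBF. Merge Resolution \cite{BBM21} is sound and complete for DQBFs in Herbrand form, which are dual to the Skolem form studied here. As far as we know, no sound lifting of \lqrc, \lqu or \irmc to Skolem form has been given.

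\begin{table}[t]
\centering
\caption{QBF resolution systems lifted to DQBF. The middle column is from \cite{BCJiang14,BCSS16}. The entries in bold are proved here.}
\label{tab:overview}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
QBF calculus & obvious lifting & with the side condition\\
\hline
\qrc, \qurc & incomplete & unchanged\\
\ecalc, \irc & sound and complete & unchanged\\
\lqrc & unsound & \textbf{sound, incomplete}\\
\lqu & unsound & \textbf{sound}\\
\irmc & unsound & \textbf{sound and complete}\\
\hline
\end{tabular}
\end{table}

In this paper we give such liftings. We add one side condition to the resolution rule, which compares the merged variables at the two pivots and can be checked in polynomial time from the prefix. Our main result is that the resulting calculus \dirmc is sound and complete for DQBF (Theorem~\ref{thm:main}). It contains \dirc, and on QBFs it is exactly \irmc. The same condition makes \lqrc and \lqu sound (Theorem~\ref{thm:ld}). For \irmc and \lqrc no pair of variables can be exempted from it. As a consequence, their obvious liftings are sound precisely on the prefixes that we call tree-shaped (Theorem~\ref{thm:prefix}).

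On QBFs, merging can save at most an exponential factor, because every false QBF has an \irc refutation of exponential size. On DQBFs it saves much more. We construct formulas with refutations of $O(n^2)$ steps in \dirmc, and already in the lifted \lqrc, whose shortest \dirc refutations have $2^{2^{\Theta(n)}}$ steps (Theorem~\ref{thm:sep}). Their expansions require doubly exponential size even in Frege systems of any fixed depth. We do not claim a separation from the systems with fresh variables.

Our soundness proof rests on a semantics for clauses with merged values. Suda and Gleiss \cite{SG18} gave a local soundness argument for QBF by attaching partial strategies of the universal player to clauses. We instead evaluate a clause against all systems of equations that determine its unassigned universal variables from earlier ones. A resolution step then amounts to the determinacy of a finite game, and the side condition ensures that a winning strategy is again such a system of equations.

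\section{Preliminaries}

Clauses are sets of literals, and $\bot$ is the empty clause. A \emph{DQBF} $\Pi\cdot\psi$ has a set $Y$ of universal variables and a set $X$ of existential variables. The prefix $\Pi$ gives each $x\in X$ a dependency set $Y_x\subseteq Y$, and the matrix $\psi$ is a conjunction of non-tautological clauses. For a literal $l$ on a variable $z$ we also write $Y_l$ for $Y_z$. A family $F$ of \emph{Skolem functions} $f_x:\{0,1\}^{Y_x}\to\{0,1\}$ extends each assignment $\alpha:Y\to\{0,1\}$ to an assignment $\alpha_F$ with $\alpha_F(x)=f_x(\alpha\rs Y_x)$. We call $F$ a \emph{model} if every $\alpha_F$ satisfies $\psi$. The DQBF is \emph{true} if it has a model.

We write $\ind(z)$ for the position of the variable $z$ in the prefix. In a QBF we have $Y_z=\{u\in Y\mid \ind(u)<\ind(z)\}$, and there we use this notation for universal $z$ as well. A calculus is \emph{sound} if it derives $\bot$ only from false formulas, and \emph{complete} if it derives $\bot$ from all of them. One calculus \emph{p-simulates} another if refutations in the latter can be translated into the former in polynomial time.

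\smallskip
The \emph{long-distance calculi} work with clauses that mention each variable at most once, either in a \emph{plain} literal $z$ or $\neg z$ or, if it is universal, in a \emph{merged} literal $z^*$. The axioms are the clauses of $\psi$. \emph{Reduction} deletes a plain or merged literal on $u\in Y$ from a clause in which no existential variable depends on $u$. \emph{Resolution} on the pivot $z$ has premises $C_1\cup\{z\}$ and $C_2\cup\{\neg z\}$. A variable other than $z$ \emph{clashes} if it occurs in both premises, unless it occurs as the same plain literal in both. Every clashing variable must be universal and lie outside $Y_z$. The resolvent consists of the literals of $C_1\cup C_2$ on non-clashing variables, together with $u^*$ for each clashing $u$. In \lqrc the pivot must be existential. In \lqu it may also be universal.

\smallskip
The \emph{expansion calculi} work with annotated literals. An \emph{annotation} is a partial map from $Y$ to $\{0,1,*\}$, whose entries we write as $c/u$. It is \emph{Boolean} if it does not take the value $*$. An annotated literal $l^\mu$ consists of an existential literal $l$ and an annotation $\mu$ with $\dom(\mu)\subseteq Y_l$. Let $\mu\circ\sigma$ be the annotation that agrees with $\mu$ on $\dom(\mu)$ and with $\sigma$ on $\dom(\sigma)\setminus\dom(\mu)$, and put
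\[
\inst_\sigma(C)=\{\,l^{(\mu\circ\sigma)\rs Y_l}\mid l^\mu\in C\,\}.
\]
Fig.~\ref{fig:rules} gives the rules of \irmc. We obtain \irc by omitting Merging and requiring $\xi=\sigma=\emptyset$ in Resolution.

\begin{figure}[t]
\fbox{\parbox{0.97\textwidth}{\small
\[
\frac{}{\ \{\,l^{\tau\rs Y_l}\mid l\in C \text{ existential}\,\}\ }\ \text{(Axiom)}
\qquad
\frac{C}{\ \inst_\sigma(C)\ }\ \text{(Instantiation)}
\]
In Axiom, $C$ is a clause of $\psi$ and $\tau$ is the smallest assignment falsifying its universal literals. In Instantiation, $\sigma$ is Boolean.
\[
\frac{\ C_1\cup\{x^{\tau\cup\xi}\}\qquad C_2\cup\{\neg x^{\tau\cup\sigma}\}\ }{\inst_\sigma(C_1)\cup\inst_\xi(C_2)}\ \text{(Resolution)}
\]
The domains of $\tau,\xi,\sigma$ are pairwise disjoint, and $\tau$ is Boolean.
\[
\frac{\ C\cup\{l^\mu,l^\nu\}\ }{C\cup\{l^\xi\}}\ \text{(Merging)}
\]
The annotations $\mu,\nu,\xi$ have the same domain, with $\xi(u)=\mu(u)$ if $\mu(u)=\nu(u)$, and $\xi(u)=*$ otherwise.
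}}
\caption{The rules of \irmc \cite{BCJ14}}
\label{fig:rules}
\end{figure}

The rules of \lqrc, \irc and \irmc refer to the prefix only through the sets $Y_x$ with $x\in X$. Applying them to arbitrary DQBFs gives the \emph{obvious liftings}. The obvious lifting of \irc is \dirc, and we use the following result.

\begin{theorem}[\cite{BCSS16}]\label{thm:dirc}
\dirc is sound and complete for DQBF.
\end{theorem}

\section{The obstacle to lifting merging to DQBF}\label{sec:obstacle}

For $u\in Y$ let $X_u=\{x\in X\mid u\in Y_x\}$. We call $u,v\in Y$ \emph{comparable} if $X_u\subseteq X_v$ or $X_v\subseteq X_u$. The counterexample of \cite{BCSS16} can be placed in any prefix in which some variable depends on two incomparable variables.

Indeed, let $z\in X$ and let $u,v\in Y_z$ be incomparable. Choose $x\in X_u\setminus X_v$ and $y\in X_v\setminus X_u$. Then $x,y,z$ are distinct, and the matrix
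\begin{equation}\label{eq:counter}
\{x,v,z\}\qquad \{\neg x,\neg v,z\}\qquad \{y,u,\neg z\}\qquad \{\neg y,\neg u,\neg z\}
\end{equation}
has a model with $x=u$, $y=\neg v$ and $z=(u\leftrightarrow v)$. The rules of \lqrc derive $\{v^*,z\}$ and $\{u^*,\neg z\}$, whose resolvent reduces to $\bot$. In \irmc the first two clauses give the axioms $\{x,z^{0/v}\}$ and $\{\neg x,z^{1/v}\}$, and hence $\{z^{*/v}\}$. The last two give $\{\neg z^{*/u}\}$, and one more resolution yields $\bot$.

In both calculi we will forbid only the last resolution step. Say that $u$ is \emph{starred at the pivot} of a premise if the annotation of the pivot literal maps $u$ to $*$ or, in a long-distance calculus, if the premise contains $u^*$ and $u\in Y_z$ for the pivot $z$. Our side condition is the following.
\begin{quote}
(C)\quad Every variable starred at the pivot of the first premise is comparable with every variable starred at the pivot of the second premise.
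\end{quote}
The condition places no restriction on two variables starred in the same premise. The example shows that no pair which it forbids can be permitted.

\begin{proposition}\label{prop:necessary}
Let $\Pi$ be a prefix, let $z\in X$, and let $u,v\in Y_z$ be incomparable. Then some true DQBF with prefix $\Pi$ has refutations in the obvious liftings of \irmc and \lqrc in which only one step violates \textup{(C)}. This step has the pivot $z$, with only $v$ starred at one pivot and only $u$ at the other.
\end{proposition}

To work with (C) we order the universal variables. Put $u\prec v$ if $X_v\subsetneq X_u$, or if $X_v=X_u$ and $\ind(u)<\ind(v)$. Apart from the treatment of ties, this is the order on universal variables given by the outer variables of DQRAT \cite{Bli20,CP26}. It is a strict partial order, and two distinct variables are comparable exactly if one precedes the other. For $v\in Y$ we define
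\[
Y_v=\{u\in Y\mid u\prec v\}.
\]
Every set $Y_z$ with $z\in X\cup Y$ is \emph{downward closed}: $u\prec v$ and $v\in Y_z$ imply $u\in Y_z$. For existential $z$ this holds because $z\in X_v\subseteq X_u$, and for universal $z$ it is transitivity.

In a QBF, $\ind(u)<\ind(v)$ implies $X_v\subseteq X_u$. Hence $\prec$ is the order of the prefix, $Y_v$ has its earlier meaning, and (C) always holds.

\section{A sound and complete proof system with merging}\label{sec:dirm}

We define \dirmc by the rules of Fig.~\ref{fig:rules}, applied to DQBF, with Resolution subject to (C). For the soundness proof we fix a DQBF with a model $F$ and give a meaning to annotated clauses.

A \emph{background} is a family $g$ of functions $g_v:\{0,1\}^{Y_v}\to\{0,1\}$, one for each $v\in Y$. It completes a Boolean annotation $\alpha$ to a total assignment $g[\alpha]$ of $Y$, defined by recursion along $\prec$:
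\[
g[\alpha](v)=\begin{cases}\alpha(v)&\text{if }v\in\dom(\alpha),\\ g_v\bigl(g[\alpha]\rs Y_v\bigr)&\text{otherwise.}\end{cases}
\]
Thus $\alpha$ overrides some of the equations of $g$, as an intervention does in a structural causal model \cite{Pearl}.

\begin{lemma}\label{lem:basic}
Let $g,g'$ be backgrounds and let $\alpha$ be a Boolean annotation.
\begin{enumerate}
\item[(a)] For every $x\in X$, the assignments $g[\alpha]$ and $g[\alpha\rs Y_x]$ agree on $Y_x$.
\item[(b)] Suppose that $g'_v=g_v$ for all $v\notin S$, and let $\beta$ be the restriction of $g'[\alpha]$ to $\dom(\alpha)\cup S$. Then $g[\beta]=g'[\alpha]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts follow by induction along $\prec$. For (a), the recursion for $v\in Y_x$ never leaves $Y_x$, since this set is downward closed. For (b), both sides equal $\beta(v)$ if $v\in\dom(\beta)$. Otherwise both are computed by the function $g_v=g'_v$, from arguments that agree by induction.
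\qed
\end{proof}

A \emph{filling} of an annotation $\mu$ is a Boolean annotation obtained by replacing each $*$ in $\mu$ by $0$ or $1$. We write $g\models l^\mu$ if $l$ is true under $g[\alpha]_F$ for some filling $\alpha$ of $\mu$, and $g\models C$ if this holds for some literal of $C$. A clause $C$ is \emph{valid} if $g\models C$ for every background $g$.

Instantiation corresponds to a change of background. For an annotation $\sigma$ we call $g'$ a \emph{$\sigma$-variant} of $g$ if $g'_v=g_v$ for $v\notin\dom(\sigma)$, and $g'_v$ is the constant $\sigma(v)$ whenever $\sigma(v)\in\{0,1\}$. If $\sigma(v)=*$, then $g'_v$ may be any function on $\{0,1\}^{Y_v}$.

\begin{lemma}\label{lem:variant}
If $g'$ is a $\sigma$-variant of $g$ and $g'\models C$, then $g\models\inst_\sigma(C)$.
\end{lemma}
\begin{proof}
Take $l^\mu\in C$ and a filling $\alpha$ of $\mu$ such that $l$ is true under $g'[\alpha]_F$. The restriction $\beta$ of $g'[\alpha]$ to $\dom(\mu)\cup\dom(\sigma)$ is a filling of $\mu\circ\sigma$, and $g[\beta]=g'[\alpha]$ by Lemma~\ref{lem:basic}(b). By Lemma~\ref{lem:basic}(a), the filling $\beta\rs Y_l$ witnesses $g\models l^{(\mu\circ\sigma)\rs Y_l}$.
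\qed
\end{proof}

The next lemma is the only part of the soundness proof that needs (C).

\begin{lemma}\label{lem:res}
If a Resolution step satisfies \textup{(C)} and has valid premises, then its conclusion is valid.
\end{lemma}
\begin{proof}
We use the notation of Fig.~\ref{fig:rules}. Let $U=\xi^{-1}(*)$ and $V=\sigma^{-1}(*)$, which are disjoint, and fix a background $g$. Two players assign the variables of $U\cup V$ one at a time, in a fixed linear order extending $\prec$. Player~1 assigns the variables of $U$ and Player~0 those of $V$. A play determines a filling $\beta$ of $\tau\cup\xi\cup\sigma$, and Player~$c$ wins it if $x$ has the value $c$ under $g[\beta]_F$. This is a finite game of perfect information, so one player has a winning strategy.

Suppose that it is Player~0. After substituting this player's own earlier moves, the strategy gives each $v\in V$ as a function $s_v$ of the variables of $U$ played before $v$. Let $u$ be one of these variables. By (C) it is comparable with $v$, and the order of play excludes $v\prec u$. Hence $u\in Y_v$. We may therefore define a $\sigma$-variant $g'$ of $g$ by setting $g'_v=s_v$ for $v\in V$.

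Let $\alpha$ be any filling of $\tau\cup\xi$, and let $\beta$ be the restriction of $g'[\alpha]$ to $\dom(\tau\cup\xi\cup\sigma)$. Then $\beta$ is the outcome of a play that follows the strategy, so $x$ is false under $g[\beta]_F$. By Lemma~\ref{lem:basic}(b) we have $g[\beta]=g'[\alpha]$. As $\alpha$ was arbitrary, $g'\not\models x^{\tau\cup\xi}$. The first premise is valid, so $g'\models C_1$, and Lemma~\ref{lem:variant} gives $g\models\inst_\sigma(C_1)$.

If Player~1 has a winning strategy, the symmetric argument gives a $\xi$-variant $g'$ with $g'\not\models\neg x^{\tau\cup\sigma}$, and hence $g\models\inst_\xi(C_2)$.
\qed
\end{proof}

We can now show by induction that every derived clause is valid. For Axiom, let $\tau$ falsify the universal literals of $C\in\psi$ and let $g$ be a background. Since $F$ is a model and $g[\tau]$ extends $\tau$, some existential $l\in C$ is true under $g[\tau]_F$. Then $g\models l^{\tau\rs Y_l}$ by Lemma~\ref{lem:basic}(a). Instantiation preserves validity by Lemma~\ref{lem:variant}, and Resolution by Lemma~\ref{lem:res}. Merging preserves it because every filling of $\mu$ or $\nu$ is a filling of $\xi$. The empty clause is not valid, so it cannot be derived from a true DQBF.

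A \dirc derivation contains no stars and so satisfies (C). Completeness therefore follows from Theorem~\ref{thm:dirc}. Since (C) always holds on QBFs, we have proved our main result.

\begin{theorem}\label{thm:main}
\dirmc is sound and refutationally complete for DQBF. It contains \dirc, and on QBFs its derivations are exactly those of \irmc.
\end{theorem}

\section{Sound long-distance calculi for DQBF}\label{sec:ld}

Let \dlqrc and \dlqu be the two long-distance calculi applied to DQBF, with resolution subject to (C). For a universal pivot $v$ we use the set $Y_v$ of Section~\ref{sec:obstacle}. The simulation of \lqrc by \irmc from \cite{BCJ14} carries over.

\begin{lemma}\label{lem:sim}
\dirmc p-simulates \dlqrc. A step whose conclusion has $k$ existential literals is simulated by at most $k+2$ steps.
\end{lemma}
\begin{proof}
For a long-distance clause $C$, let $\tau_C$ map $u$ to $0$, $1$ or $*$ if $C$ contains $u$, $\neg u$ or $u^*$, respectively. We derive a clause $C'$ consisting of one copy $l^\mu$ of each existential $l\in C$, such that $\dom(\mu)=\dom(\tau_C)\cap Y_l$ and $\mu(u)=\tau_C(u)$ whenever $\tau_C(u)\neq *$. Axioms translate to axioms, and a reduction leaves $C'$ unchanged.

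Consider a resolution on $x$ with conclusion $C$. A variable in the domain of both pivot annotations lies in $Y_x$ and so does not clash. Both annotations thus give it the same Boolean value, and the Resolution rule applies. A variable starred in a pivot annotation is starred at the pivot of the original premise, so (C) holds. We resolve, instantiate by any filling of $\tau_C$, and merge copies of the same literal. The annotations now have the required domains. If $\tau_C(u)\in\{0,1\}$, then no other value of $u$ occurs in the translated premises or in these steps, so the annotations also have the required values.
\qed
\end{proof}

To treat universal pivots we pass from $\Phi=\Pi\cdot\psi$ to a formula $\hat\Phi$. For each $v\in Y$ we add an existential variable $\hat v$ with dependency set $Y_v\cup\{v\}$. Let $\hat l$ be the literal $l$ with $\hat v$ in place of $v$, where $\hat l=l$ for existential $l$. The matrix of $\hat\Phi$ consists of the clauses $\{\hat l\mid l\in C\}$ for $C\in\psi$, and $\{v,\neg\hat v\}$, $\{\neg v,\hat v\}$ for $v\in Y$. If $\Phi$ is true, then so is $\hat\Phi$, with $\hat v=v$. The new dependency sets are downward closed, so comparable variables remain comparable. Below, $\prec$ and $Y_z$ refer to $\Phi$.

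Let $M(C)$ be the set of variables that are merged in $C$. An annotated clause \emph{represents} $C$ if it consists of at most one copy $\hat l^\mu$ for each plain $l\in C$, where $\dom(\mu)=M(C)\cap Y_l$. If $l$ is a literal on $v\in Y$ and the value $c$ falsifies it, we can \emph{discharge} its copy by resolving with the axiom $\{\neg\hat l^{\,c/v}\}$. This step satisfies (C), removes the copy, and instantiates the other literals by $c/v$.

Given a \dlqu derivation from $\Phi$, we derive a representative of each of its clauses from $\hat\Phi$ in \dirmc. For axioms this is immediate.

For a reduction of $u$ we discharge the copies of all literals on variables $v$ with $v=u$ or $u\prec v$. Each surviving literal $l$ has $u\notin Y_l$. By downward closure $Y_l$ contains none of these $v$, so the annotation of $\hat l$ is unchanged and has the required domain.

Now let $C$ be obtained by resolution on $z$. Let $M_1,M_2$ be the sets of variables merged in the premises, and let $K$ be the set of clashing variables. Then $M(C)=M_1\cup M_2\cup K$. In both representatives we discharge the copies of literals on $K$. As $K$ is disjoint from $Y_z\cup\{z\}$, the pivot annotations keep their domains $M_1\cap Y_z$ and $M_2\cap Y_z$. These are disjoint, because $M_1\cap M_2\subseteq K$. If both pivots are present, we resolve, and (C) is inherited from the original step. Otherwise we keep a clause without its pivot. In either case only copies of plain literals of $C$ remain, with annotation domains inside $M(C)$. Instantiating all of $M(C)$ by $0$ and merging copies of the same literal gives a representative of $C$.

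Only $\bot$ represents $\bot$. A refutation of $\Phi$ thus yields one of $\hat\Phi$, and Theorem~\ref{thm:main} gives the following.

\begin{theorem}\label{thm:ld}
\dlqrc and \dlqu are sound for DQBF. On QBFs they coincide with \lqrc and \lqu, respectively.
\end{theorem}

Call a prefix \emph{tree-shaped} if for every $x\in X$ the variables of $Y_x$ are pairwise comparable. Examples are QBF prefixes and prefixes whose dependency sets are pairwise equal or disjoint. On a tree-shaped prefix every resolution on an existential pivot satisfies (C). To every other prefix Proposition~\ref{prop:necessary} applies. Hence the pattern of dependencies behind \eqref{eq:counter} is the only source of unsoundness.

\begin{theorem}\label{thm:prefix}
For every prefix $\Pi$ the following are equivalent.
\begin{enumerate}
\item The obvious lifting of \irmc is sound for all DQBFs with prefix $\Pi$.
\item The obvious lifting of \lqrc is sound for all DQBFs with prefix $\Pi$.
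\item $\Pi$ is tree-shaped.
\end{enumerate}
\end{theorem}

We remark that \dlqrc is incomplete. Following the example of \cite{BCJiang14}, take the prefix $\forall u\,\forall v\,\exists x(u)\,\exists y(v)$, and express $x\oplus y=u\wedge v$ by eight clauses of width four. Summing over the four values of $(u,v)$ shows that the formula is false. A resolvent of two axioms on $x$ contains a literal on $y$ together with $v^*$. Here $v^*$ cannot be reduced, and it blocks every resolution on $y$, since each derivable clause that mentions $y$ also mentions $v$. Resolvents on $y$ are symmetric, so $\bot$ is not derivable.

\section{A doubly exponential separation}\label{sec:sep}

Our formulas encode the game induction principle of Skelley and Thapen \cite{ST11}. They assert that there is a sequence of games in which the first player always wins the first game and always loses the last, although a winning strategy for each game translates into one for the next. We use $2^n+1$ games with $m=2n$ moves each, and arrange them by recursive halving as in Savitch's theorem \cite{Sav70}.

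The formula $\Phi_n$ has $11n$ universal variables: counter bits $w_1,\dots,w_n$ and five disjoint sequences $T_1,\dots,T_5$ of $m$ variables each, called \emph{tracks}. Its \emph{game variables} are the existential variables $a_k,c_k$ for $0\le k\le n$ and $b_k$ for $0\le k<n$. Each game variable has a track. For even $k$ the tracks of $a_k,c_k$ are $T_1,T_2$, for odd $k$ they are $T_3,T_4$, and the track of every $b_k$ is $T_5$. A game variable with index $k$ depends on its track and on $w_1,\dots,w_k$.

The game variables are connected by \emph{links} $(p,q,\Gamma)$, where $\Gamma$ is a clause called the guard. There is the \emph{central link} $(a_n,c_n,\emptyset)$, and for each $1\le k\le n$ there are the four links
\[
\begin{array}{l@{\qquad}l}
(a_{k-1},a_k,\{w_k\}), & (c_k,b_{k-1},\{w_k\}),\\[2pt]
(b_{k-1},a_k,\{\neg w_k\}), & (c_k,c_{k-1},\{\neg w_k\}).
\end{array}
\]
Consider a link $(p,q,\Gamma)$, and let $u_1,\dots,u_m$ and $v_1,\dots,v_m$ be the tracks of $p$ and $q$, which are different. Put $r_i=v_i$ for odd $i$ and $r_i=u_i$ for even $i$. The link has its own existential variables $z_0,\dots,z_m$ and $e_1,\dots,e_m$, with
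\[
Y_{z_i}=\{w_1,\dots,w_n\}\cup\{u_j,v_j\mid j\le i\},\qquad Y_{e_i}=Y_{z_i}\setminus\{r_i\}.
\]
It contributes the clauses
\begin{gather}
\{z_0\},\qquad \{\neg z_{i-1},e_i,r_i,z_i\},\qquad \{\neg z_{i-1},\neg e_i,\neg r_i,z_i\}\qquad(1\le i\le m),\label{eq:chain}\\
\{\neg z_m,\neg p,q\}\cup\Gamma.\label{eq:last}
\end{gather}
They say that $p$ implies $q$ if the guard is false and $r_i=e_i$ for all $i$. The test for $r_i=e_i$ follows the equality formulas of \cite{BBH19}. The matrix of $\Phi_n$ consists of the clauses of all links and the units $\{a_0\}$ and $\{\neg c_0\}$. In total there are $O(n^2)$ variables and clauses.

\begin{lemma}\label{lem:upper}
$\Phi_n$ has refutations with $O(n^2)$ steps in \dlqrc and in \dirmc.
\end{lemma}
\begin{proof}
Every dependency set meets every track in an initial segment. Hence any two variables of the same track are comparable. For game variables $p,q$ with different tracks $u_1,\dots,u_m$ and $v_1,\dots,v_m$ we write
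\[
[p,q]=\{\neg p,q\}\cup\{u_i^*\mid i\text{ even}\}\cup\{v_i^*\mid i\text{ odd}\}.
\]

We first derive $[p,q]\cup\Gamma$ for each link $(p,q,\Gamma)$ in $O(n)$ steps. Since $r_i\notin Y_{e_i}$, resolution on $e_i$ gives $\{\neg z_{i-1},r_i^*,z_i\}$. Let
\[
D_i=\{\neg z_i,\neg p,q,r^*_{i+1},\dots,r^*_m\}\cup\Gamma,
\]
so that $D_m$ is \eqref{eq:last}. Resolving $D_i$ with $\{\neg z_{i-1},r_i^*,z_i\}$ gives $D_{i-1}$. Nothing clashes, and (C) holds because no merged variable of $D_i$ lies in $Y_{z_i}$. Finally we resolve $D_0$ with $\{z_0\}$.

Next let $p,q,s$ have three different tracks. We can \emph{compose} $[p,q]$ and $[q,s]$ in $O(n)$ steps as follows. The two clauses mention disjoint sets of universal variables, and all variables starred at the pivot $q$ lie on the track of $q$. So we may resolve on $q$. Neither $p$ nor $s$ depends on this track, and reducing it leaves $[p,s]$. A guard that occurs in one or both premises is carried along.

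We now derive $[a_k,c_k]$ for $k=n,\dots,0$. The central link gives $[a_n,c_n]$. Suppose that $[a_k,c_k]$ has been derived and $k\ge1$. The variables $a_{k-1},b_{k-1},c_{k-1},a_k,c_k$ have five different tracks. Composing $[a_k,c_k]$ with the clauses of the two links guarded by $w_k$ gives $[a_{k-1},b_{k-1}]\cup\{w_k\}$. Composing it with those guarded by $\neg w_k$ gives $[b_{k-1},c_{k-1}]\cup\{\neg w_k\}$. We reduce the literal on $w_k$ in both clauses and compose the results to obtain $[a_{k-1},c_{k-1}]$.

At the end we resolve $[a_0,c_0]$ with the two units and reduce the remaining literals. This is a \dlqrc refutation with $O(n^2)$ steps. Its clauses have at most three existential literals, so Lemma~\ref{lem:sim} gives the claim for \dirmc.
\qed
\end{proof}

For the lower bound we use the \emph{expansion} $\Exp(\Phi)$. This is the propositional CNF consisting of all $\inst_\alpha(C)$, where $C$ is a \dirc axiom of $\Phi$ and $\alpha:Y\to\{0,1\}$. Its variables $x^{\alpha\rs Y_x}$ stand for the values $f_x(\alpha\rs Y_x)$ of the Skolem functions. Each of its clauses says that a certain matrix clause holds under a certain $\alpha_F$.

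We reduce from the Tseitin formula on the $N\times N$ torus, for odd $N$. It has a variable for each of the $2N^2$ edges, and for each vertex it has eight clauses stating that the four incident edges have odd parity. The size of a Frege proof is its number of symbols. We need the following theorem of H{\aa}stad (see \cite{HR22} for sharper bounds).

\begin{theorem}[\cite{Has21}]\label{thm:hastad}
For every $d$ there is $\varepsilon>0$ such that, for all sufficiently large odd $N$, every depth-$d$ Frege refutation of the Tseitin formula on the $N\times N$ torus has size at least $2^{N^\varepsilon}$.
\end{theorem}

Let $n$ be large, and let $N$ be the largest odd number with $2N^2<2^n$. Then $N=\Theta(2^{n/2})$ and $N^2\le 2^n-2$.

\begin{lemma}\label{lem:reduction}
One can associate Skolem functions $F_\theta$ for $\Phi_n$ with the assignments $\theta$ to the edges of the $N\times N$ torus so that the following hold.
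\begin{enumerate}
\item[(a)] Each value of each Skolem function depends on at most four bits of $\theta$.
\item[(b)] For each clause of $\Exp(\Phi_n)$ there is a vertex such that $F_\theta$ satisfies the clause whenever $\theta$ has odd parity at that vertex.
\end{enumerate}
\end{lemma}
\begin{proof}
We call the strings in $\{0,1\}^n$ leaves. For $\lambda:\{0,1\}^n\to\{0,1\}$ and a string $\rho$, let $\lambda\langle\rho\rangle$ be the parity of $\lambda$ over the leaves that begin with $\rho$. Thus $\lambda\langle\,\rangle$ is the parity over all leaves. For $|\rho|<n$ and a bit $d$ we have
\begin{equation}\label{eq:parity}
\lambda\langle\rho d\rangle=\lambda\langle\rho0\rangle\oplus d\cdot\lambda\langle\rho\rangle .
\end{equation}
Give each edge its own leaf, reserve one further leaf $\diamond$, and number the vertices $1,\dots,N^2$. For a vertex $t$, let $\delta_t$ agree with $\theta$ on the leaves of the four incident edges, be $1$ at $\diamond$, and be $0$ elsewhere. Then $\delta_t\langle\,\rangle=0$ exactly if $\theta$ has odd parity at $t$. For $N^2<t\le2^n-2$ let $\delta_t=0$. Put
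\[
\lambda_t=\delta_1\oplus\dots\oplus\delta_{t-1}\qquad(1\le t\le 2^n-1).
\]
Then $\lambda_1=0$. Every edge has two ends and $N^2$ is odd, so for every $\theta$ the function $\lambda_{2^n-1}$ is $1$ at $\diamond$ and $0$ elsewhere.

\smallskip\noindent\emph{The games.}
We read an assignment to a track as a play $(s_1,d_1,\dots,s_n,d_n)$ and define $h_0=0$ and $h_i=s_i\oplus d_ih_{i-1}$. For $1\le t\le2^n-1$ let $G_t$ be $1$ on this play if $h_n=\lambda_t(d_1\dots d_n)$, and $0$ otherwise. This is the usual bisection game for parity: the first player claims that the left half of the current range has parity $s_i$, the second player chooses the half $d_i$, and $h_i$ is the resulting claim for that half. Let $G_0$ be constantly $1$ and $G_{2^n}$ constantly $0$.

With $t_k=\sum_{j\le k}w_j2^{n-j}$, we give $a_k$, $b_k$ and $c_k$ the \emph{times} $t_k$, $t_k+2^{n-k-1}$ and $t_k+2^{n-k}$, respectively. The Skolem function of a game variable applies $G_t$ to its track, where $t$ is its time. This respects the dependency sets, each value depends on at most one bit of $\theta$, and the units $\{a_0\}$ and $\{\neg c_0\}$ are satisfied.

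In every link we let $z_i$ be true exactly if $r_j=e_j$ for all $j\le i$. Whatever Skolem functions we choose for the $e_j$, this is a function of $Y_{z_i}$ and satisfies \eqref{eq:chain}. It remains to choose the $e_j$ and to check \eqref{eq:last} when $z_m$ is true and the guard is false.

\smallskip\noindent\emph{The guarded links.}
Let $e_i$ copy the member of $\{u_i,v_i\}$ other than $r_i$. If $z_m$ is true, both tracks carry the same play. If $w_k=0$, then $a_{k-1}$ and $a_k$ have the same time, and so do $c_k$ and $b_{k-1}$. If $w_k=1$, the same holds for $b_{k-1}$ and $a_k$, and for $c_k$ and $c_{k-1}$. So when the guard is false, $p$ and $q$ have the same value and \eqref{eq:last} holds.

\smallskip\noindent\emph{The central link.}
Here $a_n$ has time $t=t_n$ and $c_n$ has time $t+1$. The $e_i$ depend on all counter bits, so we may define them separately for each $t$. Write $s_i,d_i,h_i$ for the play on the track of $a_n$, and $s'_i,d'_i,h'_i$ for the play on the track of $c_n$. Then $z_m$ is true exactly if $s'_i=e_{2i-1}$ and $d_i=e_{2i}$ for all $i$, which we now assume. Let $\rho_i=d_1\dots d_i$. In each of the following cases $e_j$ uses only variables of $Y_{e_j}$.
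\begin{itemize}
\item For $t=0$ set all $e_j$ to $0$. Then all $s'_i$ are $0$, so $h'_n=0$. Since $\lambda_1=0$, the variable $c_n$ is true.

\item For $1\le t\le2^n-2$ set $e_{2i-1}=s_i\oplus\delta_t\langle\rho_{i-1}0\rangle$ and $e_{2i}=d'_i$, so that $d_i=d'_i$. If $t$ is a vertex, suppose that $\theta$ has odd parity at $t$. Then $\delta_t\langle\,\rangle=0$, whether or not $t$ is a vertex. It follows by induction that $h'_i=h_i\oplus\delta_t\langle\rho_i\rangle$, because \eqref{eq:parity} gives
\[
h'_i=s_i\oplus\delta_t\langle\rho_{i-1}0\rangle\oplus d_i\bigl(h_{i-1}\oplus\delta_t\langle\rho_{i-1}\rangle\bigr)=h_i\oplus\delta_t\langle\rho_i\rangle .
\]
Since $\lambda_{t+1}=\lambda_t\oplus\delta_t$, the variables $a_n$ and $c_n$ have the same value.

\item For $t=2^n-1$ set $e_{2i-1}=0$, and let $e_{2i}=1$ exactly if $s_i=\lambda_t\langle\rho_{i-1}0\rangle$. We show $h_i\ne\lambda_t\langle\rho_i\rangle$ by induction. For $i=0$ this holds as $\lambda_t\langle\,\rangle=1$. If $d_i=0$, then $h_i=s_i\neq\lambda_t\langle\rho_i\rangle$. If $d_i=1$, then $h_i=\lambda_t\langle\rho_{i-1}0\rangle\oplus h_{i-1}$, and the claim follows from \eqref{eq:parity} and the induction hypothesis. Hence $a_n$ is false.
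\end{itemize}
This proves (b). For a fixed assignment to $Y$, the values of the $e_i$ and $z_i$ depend on $\theta$ only in the second case, and there only through $\delta_t$. This proves (a).
\qed
\end{proof}

Now take a depth-$d$ Frege refutation of $\Exp(\Phi_n)$ of size $S$. Replace each variable by a DNF of constant size that expresses its value under $F_\theta$ in terms of the edge variables, using Lemma~\ref{lem:reduction}(a). Frege inferences remain correct under substitution. Each initial clause has at most three literals and so becomes a formula of constant size. By Lemma~\ref{lem:reduction}(b) this formula follows from the eight clauses of one vertex, and hence it has a derivation of constant size from them. We obtain a refutation of the Tseitin formula of depth $d+O(1)$ and size $O(S)$. For fixed $d$, Theorem~\ref{thm:hastad} gives $S\ge2^{2^{\Omega(n)}}$.

Next take a \dirc refutation of $\Phi_n$ with $s$ steps, and replace each clause $C$ by the clauses $\inst_\alpha(C)$ for all $\alpha:Y\to\{0,1\}$. Axioms become clauses of $\Exp(\Phi_n)$. Instantiation steps become repetitions, because $\inst_\alpha(\inst_\sigma(C))=\inst_{\sigma\circ\alpha}(C)$. Resolution steps become propositional resolution steps. The result has at most $s\cdot2^{11n}$ clauses with $2^{O(n)}$ literals each, so it gives a Frege refutation of constant depth and size $s\cdot2^{O(n)}$. Therefore $s\ge2^{2^{\Omega(n)}}$.

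Conversely, $\Phi_n$ is false by Lemma~\ref{lem:upper} and Theorem~\ref{thm:main}. Thus $\Exp(\Phi_n)$ is an unsatisfiable CNF in $2^{O(n)}$ variables, which \dirc can derive and refute in $2^{2^{O(n)}}$ steps. Together with Lemma~\ref{lem:upper} this gives the separation.

\begin{theorem}\label{thm:sep}
The false DQBFs $\Phi_n$ have $O(n^2)$ variables and clauses. They have refutations with $O(n^2)$ steps in \dlqrc and in \dirmc, whereas their shortest \dirc refutations have $2^{2^{\Theta(n)}}$ steps. Moreover, for each fixed $d$, depth-$d$ Frege refutations of $\Exp(\Phi_n)$ require size $2^{2^{\Omega(n)}}$.
\end{theorem}

We finally remark that the separation persists if \dirc may first prune the prefix of the input with the reflexive resolution path dependency scheme \cite{SS16} or the pure universal scheme \cite{CP26}. Both schemes keep the dependency of $x$ on $u$ if one clause contains $u,x$ and another contains $\neg u,\neg x$. Add to $\Phi_n$ an existential variable $y$ with $Y_y=\emptyset$, and the clauses $\{y,u,x\}$ and $\{y,\neg u,\neg x\}$ for all $x\in X$ and $u\in Y_x$. The new formula has polynomial size, and neither scheme changes its prefix. The refutations of Lemma~\ref{lem:upper} are still available, and setting $y$ to true turns the new expansion back into $\Exp(\Phi_n)$.

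\end{document}
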